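# Sample-Efficient Q-Learning Using Any Learnable Function Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that all one-step Bellman backups of a Markov decision process (MDP) can be approximated in a known function class. This is the standard nonlinear form of the linear transition model. Known guarantees for it also require the class to have small eluder dimension or information gain, which excludes neural networks and high-dimensional kernels. We show that learnability in the supervised sense is enough.

For a class of fat-shattering dimension $d$, with $A$ actions and horizon $H$, an $\epsilon$-optimal policy can be learned from $\widetilde O(Ad^2H^3/\epsilon^2)$ episodes, without a simulator. A lower bound matches the dependence on $A$, $d$ and $\epsilon$. An approximation error $\xi$ costs only $O(H\xi)$, with no dimension factor. For an arbitrary bounded kernel we also give a polynomial-time algorithm whose cost involves neither the dimension nor the information gain. The upper bounds rest on a structural theorem: every such MDP has a small set of anchor state-action pairs whose transition laws approximately dominate all the others.

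## 1 Introduction

A bounded class of real functions is learnable from independent examples exactly when its fat-shattering dimension is finite at every scale (Bartlett et al., 1996; Alon et al., 1997). Reinforcement learning appears to demand more, because the agent must also find the states that matter. How much more does it demand?

Yang and Wang (2019) studied MDPs in which the expected next-state value of every function is linear in $K$ known features. They obtained a sharp sample complexity, given a generative model and a set of anchor state-action pairs, and they pointed to more general models as the next goal. Wang, Salakhutdinov and Yang (2020) replaced the linear space by an arbitrary class $\mathcal F$ containing the Bellman backup of every bounded function. Their bounds, and later ones for this model, grow with the eluder dimension of $\mathcal F$ or a variant of it.

This leaves three gaps.

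- The eluder dimension is exponential in the input dimension even for one ReLU unit (Dong et al., 2021; Li et al., 2022).
- Its kernel counterpart, the information gain, can grow linearly for exponentially many samples.
- Even for linear classes, these analyses multiply the approximation error by $\sqrt K$ or more.

We ask two questions.

**Q1:** Which classes $\mathcal F$ allow a good policy to be learned, and from how many episodes?

**Q2:** Can this be done in polynomial time when the features are infinite-dimensional?

For **Q1**, we show that every class that is learnable in the supervised sense will do. Normalize the total reward to at most one, and let $d$ be the fat-shattering dimension of $\mathcal F$ at a scale of order $\epsilon/H$. If backups lie within $\xi$ of $\mathcal F$, then

$$\widetilde O\big(Ad^2H^3/\epsilon^2\big)$$

episodes suffice to find an $(\epsilon+O(H\xi))$-optimal policy (Theorem 4). We assume nothing about rank, coverage, reachability or eluder dimension. The factor $Ad^2/\epsilon^2$ is necessary (Theorem 2). Under mild closure conditions, supervised learnability is also necessary, so it characterizes the model (Corollary 5). When $A$ is large, it can be replaced by the eluder dimension of $\mathcal F$ at a *single state*.

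For **Q2**, let $\mathcal F$ come from a ball of radius $B$ in the Hilbert space of any kernel bounded by one. We find an $\epsilon$-optimal policy using $\mathrm{poly}(A,B,H,1/\epsilon)$ episodes, operations and kernel evaluations (Theorem 3). As with margin bounds in supervised learning, the norm is the only complexity parameter.

Both answers start from Theorem 1. If many state-action pairs led to essentially different places, their backups would shatter those pairs. A bound on shattering therefore produces anchors, in an approximate sense. The algorithms never need to identify them.

Section 6 discusses earlier work. Complete proofs are in the appendix.

## 2 Markov Decision Process, Function Classes, Anchors

### 2.1 Preliminaries

An episodic MDP has state sets $\mathcal S_1,\dots,\mathcal S_{H+1}$ and $A\ge2$ actions. The first set is $\{s_1\}$ and the last is a single terminal state. Write $\mathcal X_h$ for the state-action pairs at step $h$.

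Playing $x\in\mathcal X_h$ produces a reward $R\in[0,1/H]$ with mean $r_h(x)$ and a next state with law $P_h(\cdot\mid x)$. To avoid measurability questions, state sets are countable and all distributions are discrete. No bound depends on the number of states.

The agent interacts only by running episodes from $s_1$. A random start is modeled by a dummy first step. For a policy $\pi$, let $q_h^\pi$ be the law of $s_h$ and $v^\pi$ the expected total reward, and let $v^*=\sup_\pi v^\pi$. For $V:\mathcal S_{h+1}\to[0,1]$, define

$$P_hV(x)=\sum_sP_h(s\mid x)V(s),\qquad \mathcal T_hV=r_h+P_hV.$$

A class $\mathcal F$ *$\alpha$-shatters* $x_1,\dots,x_n$ if there are levels $b_1,\dots,b_n$ such that, for each $\sigma\in\{\pm1\}^n$, some $g\in\mathcal F$ has $\sigma_i(g(x_i)-b_i)\ge\alpha$ for all $i$. The largest such $n$ is $\mathrm{fat}_\alpha(\mathcal F)$. Its supremum over $\alpha>0$ is the pseudo-dimension. The notation $\widetilde O$ hides logarithmic factors.

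### 2.2 General Transition Model

**Definition 1.** Let $\mathcal F_h$ be known classes of functions $\mathcal X_h\to[0,2]$. The MDP is *represented by $\mathcal F$ with error $\xi$* if, for every $h$ and every $V:\mathcal S_{h+1}\to[0,1]$, some $g\in\mathcal F_h$ satisfies $\|g-\mathcal T_hV\|_\infty\le\xi$.

We write $\mathrm{fat}_\alpha(\mathcal F)=\max\{1,\max_h\mathrm{fat}_\alpha(\mathcal F_h)\}$. Up to normalization, Definition 1 is the assumption of Wang et al. (2020).

**Remark 1 (Examples).** The linear transition model with known rewards corresponds to the functions $r_h+\phi^\top w$, clipped to $[0,2]$. This class has pseudo-dimension at most $K$. ReLU networks with $W$ weights and depth $\ell$ have pseudo-dimension $O(W\ell\log W)$ (Bartlett et al., 2019).

In a Hilbert space with $\|\phi\|\le1$ and $\|w\|\le B$, we have $\mathrm{fat}_\alpha\le B^2/\alpha^2$. Indeed, shattering $n$ points forces $n\alpha\le B\,\mathbb E\|\sum_i\sigma_i\phi(x_i)\|\le B\sqrt n$ for random signs $\sigma_i$.

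**Remark 2 (Bellman completeness).** It matters that $V$ ranges over all bounded functions. Consider a binary tree with one rewarding leaf. Multiples of the indicators of single pairs form a class of constant pseudo-dimension that is closed under its own backups. Yet learning takes exponentially many episodes.

### 2.3 Anchors Always Exist

**Theorem 1 (Anchors).** *Suppose the MDP is represented by $\mathcal F$ with error $\xi$. Let $\eta=8(\alpha+\xi)<1$ and $\mathrm{fat}_\alpha(\mathcal F)\le d<\infty$, and put $C=16d\log(2/\eta)$. For each $h$ there are at most $C/\eta$ pairs $x_i\in\mathcal X_h$ such that $\nu_{h+1}(s)=\max_iP_h(s\mid x_i)$ satisfies*

$$\sum_s\nu_{h+1}(s)\le C,\qquad \sum_s\big(P_h(s\mid x)-\nu_{h+1}(s)\big)_+\le\eta\quad\text{for all }x\in\mathcal X_h.\tag{1}$$

*If also $\eta\le1/(2A)$, then $\sum_s\sup_\pi q_h^\pi(s)\le2C$ for every $h$.*

We let $\nu_1$ be the unit mass at $s_1$. The last assertion bounds the coverability coefficient of Xie et al. (2023) by $2AC$. It needs only a representation of accuracy of order $1/A$.

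**Remark 3 (The slack in (1) is needed).** For $x,s\in\{\pm1\}^n$, let $P(s\mid x)=2^{-n}\prod_i(1+x_is_i/\sqrt n)$. Fourier expansion gives

$$PV(x)=\sum_{I\subseteq[n]}\widehat V(I)\,n^{-|I|/2}\prod_{i\in I}x_i .$$

Thus every $PV$ lies in a Hilbert ball with $B=\sqrt e$. However, $P$ has rank $2^n$, and $\sum_s\max_xP(s\mid x)\ge2^{\sqrt n}$.

## 3 Information-Theoretic Sample Complexity

Regression with a class of pseudo-dimension $d$ takes $\widetilde O(d/\epsilon^2)$ examples. Exploration can multiply this by $Ad$.

**Theorem 2 (Lower Bound).** *There are absolute constants $c,c'>0$ with the following property. Let $d\ge c'\log A$, $H\ge c'\log d$ and $\epsilon\le c$. There are classes $\mathcal F_h$ of pseudo-dimension at most $d$ such that the following holds. If an algorithm uses $T$ episodes and returns $\hat\pi$ with $\mathbb E[v^*-v^{\hat\pi}]\le\epsilon$ on every MDP represented by $\mathcal F$ with error zero, then*

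$$T\ge cAd^2/\epsilon^2 .$$

In the construction, the agent can try order $Ad$ combinations of a region and an action. One combination carries a signal, and detecting it takes order $d/\epsilon^2$ trials.

## 4 A Polynomial-Time Kernel Q-Learning Method

**Assumption 1.** The mean rewards are known. A map $\phi$ sends state-action pairs to the unit ball of a Hilbert space, and the agent can evaluate $\langle\phi(x),\phi(x')\rangle$. For every $h$ and $V:\mathcal S_{h+1}\to[0,1]$, there is $w$ with $\|w\|\le B$ and $P_hV=\langle\phi,w\rangle$.

### 4.1 Algorithm

The usual exploration bonus rewards a pair whose feature is unlike those seen before. In infinite dimension this can be true of every pair. We instead reward a pair whose *expected next feature* cannot be reproduced by reweighting states that the agent already reaches.

Put $\bar\phi(s)=A^{-1}\sum_a\phi(s,a)$. For a small absolute constant $c$, set

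$$\eta=\frac{c\,\epsilon}{ABH^2},\quad C=\frac{1024B^2}{\eta^2}\log\frac2\eta,\quad N=\Big\lceil\frac C\eta\Big\rceil,\quad n=\Big\lceil\Big(\frac{10ABCN}{\eta^2}\Big)^4\Big\rceil .$$

Given policies $\pi_1,\dots,\pi_k$, let $\rho_h=\sum_{j\le k}q_h^{\pi_j}$. Let $\rho_h^+$ be the same sum when the action at step $h-1$ is replaced by a uniform one, with $\rho_1^+=\rho_1$. Let $\mathcal D_h$ draw a state from $(\rho_h+\rho_h^+)/(2k)$ and then a uniform action. One episode provides one transition from $\mathcal D_h$.

The algorithm has two subroutines.

**Regress$_h(f)$** takes a function $f$ from $\mathcal S_{h+1}$ to the unit ball of a Hilbert space. It draws $n$ fresh transitions from $\mathcal D_h$. It runs averaged projected stochastic gradient descent on $\|W\phi(x)-f(s')\|^2$, over operators of Hilbert–Schmidt norm at most $3B$. It returns $x\mapsto W\phi(x)$.

**Plan$(r')$** takes rewards $r'_h\in[0,1/H]$ and sets $\hat V_{H+1}=0$. For $h=H,\dots,1$, it clips $\mathrm{Regress}_h(\hat V_{h+1})$ to $[0,1-h/H]$, adds $r_h'$ to obtain $\hat Q_h$, and sets $\hat V_h=\max_a\hat Q_h$. It returns the greedy policy.

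> **Algorithm 1: Kernel Q-Learning with Next-Feature Bonuses**
>
> Choose $\pi_1$ arbitrarily. For $k=1,\dots,N$, using $\pi_1,\dots,\pi_k$:
>
> 1. For $h<H$, let $\hat m_h$ be $\mathrm{Regress}_h(\bar\phi)$ projected on the unit ball.
> 2. For $h<H$, draw $s^1,\dots,s^n$ from $\rho_{h+1}/k$ and put $\hat{\mathcal K}_h=\{\frac kn\sum_i\omega_i\bar\phi(s^i):\omega\in[0,1]^n\}$.
> 3. Let $\hat b_h(x)\in[0,1]$ be $\mathrm{dist}(\hat m_h(x),\hat{\mathcal K}_h)$, computed to accuracy $\eta$. Put $\hat b_H=0$.
> 4. Set $\pi_{k+1}=\mathrm{Plan}(\hat b/H)$.
>
> Return $\hat\pi=\mathrm{Plan}(r)$, using the distributions of round $N$.

All functions are stored as kernel expansions and evaluated only at visited states. Each distance is a convex quadratic program over a box.

### 4.2 Error Bound and Sample Complexity

**Theorem 3 (Dimension-Free Kernel Q-Learning).** *Under Assumption 1, for $\epsilon\in(0,1)$, Algorithm 1 satisfies $\mathbb E[v^*-v^{\hat\pi}]\le\epsilon$. It uses $\mathrm{poly}(A,B,H,1/\epsilon)$ episodes, arithmetic operations and kernel evaluations.*

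**Remark 4.** The polynomial is the same for every kernel and every state space. No eigenvalue decay is required. The rewards enter only in the last line, so the exploration phase is reward-free.

## 5 Sample-Optimal Q-Learning with a General Class

### 5.1 Algorithm

Fix $\alpha,\delta\in(0,1)$ and a number of episodes $T$. Put

$$d=\mathrm{fat}_{\alpha/4}(\mathcal F),\qquad \zeta=\alpha+\xi,\qquad L=\log\frac{2AHT}{\alpha\delta},\qquad\beta=c_0\,dHL^4,$$

where $c_0$ is a large absolute constant. Write

$$[z]_\theta=\mathrm{sign}(z)(|z|-\theta)_+,\qquad V_g(s)=\min\{1,\max_ag(s,a)\},$$

and let $\mathcal F_{H+1}=\{0\}$. The data of episode $i$ at step $h$ are $x_{i,h}$, $R_{i,h}$ and $s_{i,h+1}$.

**Compression.** Below scale $\alpha/4$, the class may be rich enough to fit noise. We therefore build our tests from a smaller family.

Let $k=\lceil c_1dL^2\rceil$ for a large absolute constant $c_1$, and let $\ell$ be the least odd integer above $18L$. Consider sequences of $k$ points of $\mathcal X_h$ with labels in $\alpha\mathbb Z\cap[0,2]$. Whenever some member of $\mathcal F_h$ fits all the labels within $\alpha$, fix one such member in advance and call it the *reconstruction* of the sequence.

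For finite $Z\subseteq\mathcal X_h$, let $\mathcal C_h(Z)$ consist of the pointwise medians of $\ell$ reconstructions of sequences from $Z$. This family increases with $Z$.

**Tests that ignore small disagreements.** A squared loss lets small errors at common states hide a large error at rare states. To prevent this, we test residuals against the weights

$$\mathcal U_{t,h}=\big\{[f-f']_{24\zeta}:\ f,f'\in\mathcal C_h(\{x_{i,h}:i<t\})\big\}.$$

> **Algorithm 2: Optimistic Q-Learning with Compressed Tests**
>
> For $t=1,\dots,T$:
>
> 1. Call $(g_1,\dots,g_H)\in\prod_h\mathcal F_h$ *plausible* if, for all $h$ and $u\in\mathcal U_{t,h}$, with $u_i=u(x_{i,h})$,
> $$\sum_{i<t}u_i\big(g_h(x_{i,h})-R_{i,h}-V_{g_{h+1}}(s_{i,h+1})\big)\le\sum_{i<t}\big(8\zeta|u_i|+\tfrac14u_i^2\big)+\beta.\tag{2}$$
> 2. Choose a plausible tuple $g^t$ that maximizes $V_{g_1}(s_1)$ within $\alpha$. If none exists, choose any tuple.
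> 3. Run the deterministic greedy policy $\pi_t$ of $g^t$ for one episode.

### 5.2 Sample Complexity Guarantee

For large action sets we use one more quantity. The *single-state eluder dimension* is the least $D\ge1$ with the following property. For every $h$, every $s\in\mathcal S_h$ and every $z\ge\alpha$, any sequence of actions $a_t$ and functions $e_t\in\mathcal F_h-\mathcal F_h$ satisfying

$$|e_t(s,a_t)|>z,\qquad\sum_{i<t}e_t(s,a_i)^2\le z^2\qquad\text{for all }t$$

has length at most $D$. This quantity is at most $A$ and at most the usual eluder dimension.

**Theorem 4 (Main Result).** *Suppose the MDP is represented by $\mathcal F$ with error $\xi$. With probability at least $1-\delta$, Algorithm 2 satisfies both*

$$\sum_{t\le T}(v^*-v^{\pi_t})=O\Big(dL^3\sqrt{AH^3T}+(\alpha+\xi)HT\Big)\tag{3}$$

*and*

$$\sum_{t\le T}(v^*-v^{\pi_t})=O\Big(dL^3\sqrt{DH^3T}+\sqrt D\,(\alpha+\xi)HT\Big).\tag{4}$$

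*In particular, take $\alpha=c\epsilon/H$ for a small absolute constant $c$. After $T=\widetilde O(Ad^2H^3/\epsilon^2)$ episodes, the uniform mixture of $\pi_1,\dots,\pi_T$ is $(\epsilon+O(H\xi))$-optimal.*

*Proof sketch.* Every state the agent could visit lies in a random forest that can be drawn before learning starts. On this forest the compressed family has logarithmic size $\widetilde O(dH)$, so symmetrization applies although the data are adaptive. It follows that a near-optimal tuple is always plausible. It also follows that plausible tuples rarely have Bellman error much above $\zeta$ under earlier policies.

By Theorem 1, all next-state laws are nearly dominated by one measure of mass $\widetilde O(d)$. At each fixed state, a large error can be new only about $A$ times, or $D$ times. Summing against the dominating measure bounds the regret. ∎

By Theorem 2, the dependence on $A$, $d$ and $\epsilon$ is optimal up to logarithms. Theorem 4 also yields a characterization.

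**Corollary 5 (Equivalence with Supervised Learning).** *Let $\mathcal G$ be a convex class of functions from a countable set $\mathcal S$ to $[0,1]$. Suppose it contains the constants and is closed under $g\mapsto1-g$. Consider the MDPs with states in $\mathcal S$, known rewards, and $P_hV(\cdot,a)\in\mathcal G$ for all $h$, $a$ and $V:\mathcal S\to[0,1]$. The following are equivalent.*

1. *For all $A,H,\epsilon$, some finite number of episodes suffices to reach expected suboptimality $\epsilon$ on all these MDPs.*
2. *$\mathrm{fat}_\alpha(\mathcal G)<\infty$ for every $\alpha>0$.*

**Corollary 6 (Misspecified Linear Models).** *Suppose the rewards and features $\phi(x)\in\mathbb R^K$ are known. Suppose that, for some unknown $\psi_h$,*

$$\sum_s|P_h(s\mid x)-\phi(x)^\top\psi_h(s)|\le\xi\qquad\text{for all }h,x.$$

*Then $\widetilde O(AK^2H^3/\epsilon^2)$ episodes suffice to find an $(\epsilon+O(H\xi))$-optimal policy with high probability.*

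**Remark 5 (Approximation error).** With per-step rewards in $[0,1]$, the error is $O(H^2\xi)$. Theorem 2 of Yang and Wang (2019) has $\widetilde O(\xi/(1-\gamma)^3)$ times a feature conditioning factor, although it holds from every initial state.

The order $H\xi$ cannot be improved. Take two actions, and draw each state uniformly from a huge set. At each state, let one randomly selected action pay $\xi\le1/H$. Constant functions represent this MDP with error $\xi$, and every learner loses $\Omega(H\xi)$ on unseen states.

## 6 Related Literature

**General classes.** Wang et al. (2020) and Agarwal, Jin and Zhang (2023) work with closure under all backups. Their bounds involve the eluder dimension of Russo and Van Roy (2013) or a generalization of it. Other approaches assume low Bellman rank (Jiang et al., 2017), low Bellman eluder dimension (Jin et al., 2021) or coverability (Xie et al., 2023). Theorem 1 derives a structural condition of this kind from the representation alone.

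When $\xi=0$ and the pseudo-dimension is finite, there is a shortcut. The backups fill a convex set of dimension $\mathrm{rank}(P_h)$, so the rank is at most the pseudo-dimension and low-rank methods become applicable. This fails under misspecification, and by Remark 3 it fails for norm-bounded classes. To our knowledge, no earlier guarantee for Definition 1 depends only on the fat-shattering dimension.

**Misspecification.** The error is multiplied by $K$ in Jin et al. (2020) and by $\sqrt K$ in Zanette et al. (2020). The lower bounds of Lattimore et al. (2020) and Du et al. (2020) do not contradict Corollary 6. The former use very many actions. The latter approximate value functions or individual transition probabilities, rather than transition laws in total variation.

The closest work is Amortila, Cao and Krishnamurthy (2024), who avoid amplification by filtering out small disagreements, under an assumed coverage condition. Our thresholded tests adapt their idea.

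**Kernels and computation.** The bounds of Yang et al. (2020) depend on information gain, and Vakili (2024) asks for the optimal regret in the kernel model. Hu and Simchi-Levi (2026) study Sobolev kernels. Fan (2026) gives an efficient algorithm under linear Bellman completeness, with cost polynomial in the dimension.

Closest to Theorem 3 is the polynomial-time algorithm of Golowich, Moitra and Rohatgi (2024a) for sparse linear MDPs. Their norm condition directly bounds $\sum_s\max_xP(s\mid x)$, which Assumption 1 does not (Remark 3). Exploring through features two steps before the target also appears there and in Mhammedi et al. (2023). The plan-or-escape argument goes back to Kearns and Singh (2002).

**Other borrowed tools.**

- The thinning step in Theorem 1 is a finite version of Rosenthal's (1970) disjointification lemma.
- Optimism over plausible tuples follows Jiang et al. (2017) and Jin et al. (2021).
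- Summing against a dominating measure follows Xie et al. (2023).
- Compression by medians follows Moran and Yehudayoff (2016) and Hanneke et al. (2019).
- The forest is a variant of the trajectory trees of Kearns, Mansour and Ng (1999).
- Xu and Zeevi (2020) measure action complexity one context at a time in contextual bandits.

## 7 Remarks

When a class can represent all one-step backups, its supervised complexity already controls exploration across states. Only exploration among the actions at one state needs a separate parameter. This also shows that the closure assumption is stronger than earlier analyses made use of.

Several questions remain. We have not determined the optimal power of $H$, and the polynomial in Theorem 3 has high degree. Algorithm 2 needs an upper bound on $\xi$ and is not computationally efficient. A general efficient reduction to regression faces cryptographic obstacles (Golowich et al., 2024b). We do not know whether Corollary 6 can be attained in polynomial time.

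## A Proof of Theorem 1

Fix $h$ and start from $\nu=0$. While some $x$ has $\sum_s(P_h(s\mid x)-\nu(s))_+>\eta$, select it and replace $\nu$ by $\max\{\nu,P_h(\cdot\mid x)\}$. After $n\ge1$ selections, the mass $M$ of $\nu$ exceeds $n\eta$. We show that $M\le C$ at every stage. The process then stops within $C/\eta$ selections, which proves (1).

Partition the next states into sets $E_1,\dots,E_n$ by assigning $s$ to an index that maximizes $P_h(s\mid x_i)$. Put $p_{ij}=P_h(E_j\mid x_i)$. Then $M=\sum_ip_{ii}$ and $\sum_jp_{ij}=1$. Let $N(z)=\#\{i:p_{ii}\ge z\}$.

Fix $z\in[\eta/2,1]$. Keep each index counted by $N(z)$ independently with probability $z/4$. Given that $i$ is kept, the sum of $p_{ij}$ over the other kept indices has mean at most $z/4$. It is therefore at most $z/2$ with probability at least $1/2$. Hence there is a set $I$ with $|I|\ge zN(z)/8$ such that

$$p_{ii}\ge z,\qquad\sum_{j\in I\setminus\{i\}}p_{ij}\le z/2\qquad(i\in I).$$

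For $\sigma\in\{\pm1\}^I$, let $V=\frac12+\frac12\sum_{j\in I}\sigma_j1_{E_j}$. Then, for $i\in I$,

$$\sigma_i\big(\mathcal T_hV(x_i)-r_h(x_i)-\tfrac12\big)\ge z/4\ge\alpha+\xi .$$

By Definition 1, $\mathcal F_h$ $\alpha$-shatters these pairs. Thus $|I|\le d$ and $N(z)\le8d/z$. Consequently

$$M=\int_0^1N(z)\,dz\le\frac{n\eta}2+8d\log\frac2\eta\le\frac M2+\frac C2,$$

so $M\le C$.

For the last assertion, let $\bar q_h=\sup_\pi q_h^\pi$ pointwise. We have

$$\bar q_{h+1}(s')\le\nu_{h+1}(s')+\sum_{s,a}\bar q_h(s)\big(P_h(s'\mid s,a)-\nu_{h+1}(s')\big)_+ .$$

Summing over $s'$ gives $\|\bar q_{h+1}\|_1\le C+A\eta\|\bar q_h\|_1$. Since $\|\bar q_1\|_1=1$ and $A\eta\le1/2$, induction gives $\|\bar q_h\|_1\le2C$. ∎

## B Proof of Theorem 2

**Construction.** Let $k$ be a power of two that is a small constant fraction of $d$. Put $M=2^k$ and $\gamma=20\epsilon$.

The agent first descends a deterministic binary tree with $k$ leaves. Action 1 moves left and all other actions move right. From leaf $j$ it moves to a state $(j,z)$, where $z$ is uniform on $\{\pm1\}^M$. It then takes an action $a$. We call $(j,a)$ the *arm* played.

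The next state is $Y\in\{\pm1\}$. An instance is specified by a special arm and an index $\theta\in[M]$. The mean of $Y$ is $\gamma z_\theta$ on the special arm and zero on all other arms. The state $Y$ persists, and $Y=1$ pays $1/H$ per step, for a total $b\in[1/2,1]$. There are no other rewards.

At every step except the one that produces $Y$, the backups lie in a fixed affine space of dimension at most $k$. At that step they lie in a union of $kAM$ two-dimensional spaces. If this union shatters $n$ points, then $2^n\le kAM(n+1)^2$, so $n=O(k+\log A)$. With suitable constants, the classes of all backups have pseudo-dimension at most $d$.

The optimal value is $b(1/2+\gamma/4)$. A policy that plays the special arm with probability $p$ has value at most $b(1/2+\gamma p/2)$. Let $\hat p$ be this probability for $\hat\pi$. If $\mathbb E\hat p\le1/4$, the expected suboptimality is at least $\gamma/16>\epsilon$.

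Let $n_0=\lfloor k/(4\gamma^2)\rfloor$ and suppose $T\le kAn_0/16$. It suffices to find an instance with $\mathbb E\hat p\le1/4$.

**Choice of arm.** Let $\mathbb E_0$ refer to the MDP in which $Y$ is always fair. For a candidate special arm, let $N$ count its plays and put $X=\max\{1\{N>n_0\},\hat p\}$. Averaging over the $kA$ arms, we find one with

$$\mathbb E_0X\le\frac{T}{kAn_0}+\frac1{kA}\le\frac18 .$$

Make this arm special, and draw $\theta$ uniformly.

**Likelihood ratio.** Let $I_t$ indicate that episode $t$ is one of the first $n_0$ plays of the arm. Define

$$\Lambda_{\theta,t}=\prod_{i\le t}(1+\gamma I_iY_iz_{i,\theta}),\qquad\bar\Lambda_t=\frac1M\sum_\theta\Lambda_{\theta,t}.$$

Under $\mathbb E_0$, the process $\Lambda_{\theta,t}^2(1+\gamma^2)^{-\sum_{i\le t}I_i}$ is a martingale. Hence $\mathbb E_0\Lambda_{\theta,t}^2\le e^{k/4}$.

The martingale $\bar\Lambda_t$ has increments $\gamma I_tY_tM^{-1}\sum_\theta\Lambda_{\theta,t-1}z_{t,\theta}$. Bound $I_t$ by one and use that $z_t$ is uniform and independent of earlier episodes. Each increment then has second moment at most $\gamma^2e^{k/4}/M$. For $c'$ large,

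$$\mathbb E_0(\bar\Lambda_T-1)^2\le T\gamma^2e^{k/4}2^{-k}\le Ak^2e^{k/4}2^{-k}\le1/256 .$$

The variable $1-X$ vanishes unless $N\le n_0$. On that event, $\bar\Lambda_T$ is the likelihood ratio of the mixture over $\theta$. Under the mixture, therefore,

$$\mathbb E(1-X)=\mathbb E_0[\bar\Lambda_T(1-X)]\ge\frac78-\frac1{16}.$$

So some $\theta$ has $\mathbb E\hat p\le3/16$. ∎

## C Proof of Theorem 3

Apply Theorem 1 with $\xi=0$ and $\alpha=\eta/8$, using Remark 1. This gives measures $\nu_h$ satisfying (1) with the algorithm's $C$ and $\eta$. By convexity, $\sum_s(q_h^\pi(s)-\nu_h(s))_+\le\eta$ for every policy. Also $B\ge1$, since $P_h1=1$.

### C.1 Notation

Fix a round $k$ and define

$$E_h=\{s:\rho_h(s)+\rho_h^+(s)<(\eta/C)\nu_h(s)\},\qquad U_h=\{s:\rho_h(s)<\nu_h(s)\}.$$

Then $E_h\subseteq U_h$, $E_1=\emptyset$ and $\rho_h^+(E_h)\le\eta$. Let $\tau$ be the first $h\le H$ with $s_h\in E_h$, or $H+1$ if there is none. Put $p_k=\sup_\pi\Pr_\pi(\tau\le H)$. The sets $E_h$ shrink with $k$, so $p_k$ is nonincreasing.

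For $e:\mathcal X_h\to[0,2]$, let $\|e\|_*=\sup_\pi\mathbb E_\pi[e(x_h)1\{s_h\notin E_h\}]$. Then

$$\|e\|_*\le2\eta+\sum_{s\notin E_h}\nu_h(s)\max_ae(s,a)\le2\eta+\frac{2kAC}\eta\,\mathbb E_{\mathcal D_h}e.\tag{5}$$

The exact bonus is $b_H=0$ and, for $h<H$,

$$b_h(x)=\mathrm{dist}(P_h\bar\phi(x),\mathcal K_h),\qquad\mathcal K_h=\Big\{\sum_s\omega(s)\rho_{h+1}(s)\bar\phi(s):0\le\omega\le1\Big\}.$$

### C.2 Accuracy of the Estimates

We use the little Grothendieck inequality (Pisier, 2012, Section 5). For a bounded linear map $J$ from $\ell_\infty(\mathcal S)$ to a real Hilbert space,

$$\sum_j\|Jf_j\|^2\le\frac\pi2\|J\|^2\sup_s\sum_jf_j(s)^2 .$$

Let $Jf$ be the minimum-norm $w$ with $P_hf=\langle\phi,w\rangle$. This map is linear and has norm at most $2B$. Apply the inequality to the coordinates of a Hilbert-valued $f$ with $\|f\|\le1$. It gives $P_hf=W^*\phi$ with $\|W^*\|_{\rm HS}\le3B$.

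In Regress, the domain has radius $3B$ and the gradients have norm at most $8B$. The standard bound for averaged projected stochastic gradient descent is the product of these two numbers divided by $\sqrt n$. So the expected excess risk is at most $24B^2/\sqrt n$.

The excess risk equals $\mathbb E_{\mathcal D_h}\|W\phi-P_hf\|^2$. The expected mean error is therefore at most $5Bn^{-1/4}$. Projection and clipping only reduce it. By (5) and the choice of $n$, each resulting error function satisfies $\mathbb E\|e\|_*\le3\eta$.

The support function of $\mathcal K_h$ is $w\mapsto\sum_s\rho_{h+1}(s)\langle w,\bar\phi(s)\rangle_+$. That of $\hat{\mathcal K}_h$ is its empirical version. The Hausdorff distance between the two sets is the largest difference of these functions over $\|w\|\le1$. By symmetrization and contraction, its expectation is at most $4k/\sqrt n\le\eta$. Including the numerical error, we get

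$$\mathbb E\big\||\hat b_h-b_h|\big\|_*\le5\eta.\tag{6}$$

### C.3 Planning and Escape

Let $\pi'=\mathrm{Plan}(r')$, and let $\Delta=\sum_h\|e_h\|_*$ collect its regression errors. Then $\mathbb E\Delta\le3H\eta$.

For every action, $\hat V_h\ge r_h'+P_h\hat V_{h+1}-e_h$. For the greedy action, $\hat V_h\le r'_h+P_h\hat V_{h+1}+e_h$. Telescope both inequalities up to time $\tau$ and use $0\le\hat V\le1$. For every $\pi$ this gives

$$\mathbb E_\pi\sum_{h<\tau}r_h'\le\hat V_1(s_1)+\Delta\le\mathbb E_{\pi'}\sum_{h<\tau}r'_h+\Pr\nolimits_{\pi'}(\tau\le H)+2\Delta.\tag{7}$$

The bonus has two properties. First, choosing $\omega\rho_{h+1}=\min\{P_h(\cdot\mid x),\rho_{h+1}\}$ shows that

$$b_h(x)\le\sum_s\big(P_h(s\mid x)-\rho_{h+1}(s)\big)_+\le\eta+P_h(U_{h+1}\mid x).\tag{8}$$

Second, for $h\le H-2$, let $w$ represent $P_{h+1}1_{E_{h+2}}$ with $\|w\|\le B$. The number $\langle w,\bar\phi(s)\rangle$ is the probability of entering $E_{h+2}$ from $s$ under a uniform action, so it is nonnegative. Hence $\langle w,y\rangle\le\rho_{h+2}^+(E_{h+2})\le\eta$ for all $y\in\mathcal K_h$. Under any policy, and given any history ending in $x_h=x$,

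$$\Pr(s_{h+2}\in E_{h+2})\le A\langle w,P_h\bar\phi(x)\rangle\le A\big(\eta+Bb_h(x)\big).$$

Also $\Pr_\pi(s_2\in E_2)\le A\rho_2^+(E_2)\le A\eta$. The event $\tau=h+2$ implies $\tau>h$, so summing over $h$ gives

$$p_k\le AH\eta+AB\sup_\pi\mathbb E_\pi\sum_{h<\tau}b_h(x_h).$$

Apply (7) with $r'=\hat b/H$, and use (6), (8) and $E_h\subseteq U_h$. The result is

$$\mathbb Ep_k\le2ABH\sum_{h\le H}\mathbb E\,q_h^{\pi_{k+1}}(U_h)+O(ABH^2\eta).\tag{9}$$

### C.4 Completing the Proof

Fix $h$ and $s$. The state $s$ belongs to $U_h$ only while its accumulated mass is below $\nu_h(s)$. So the terms $\min\{q_h^{\pi_{k+1}}(s),\nu_h(s)\}$ from those rounds sum to at most $2\nu_h(s)$. Writing $U_h^k$ for the set in round $k$, we obtain

$$\sum_{k\le N}q_h^{\pi_{k+1}}(U_h^k)\le2C+N\eta\le3N\eta .$$

Average (9) over $k$. Since $p_k$ is nonincreasing, $\mathbb Ep_N=O(ABH^2\eta)$. Finally, (7) with the true rewards gives $v^*-v^{\hat\pi}\le2p_N+2\Delta$. Its expectation is at most $\epsilon$ when $c$ is small.

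The algorithm uses $O(NHn)$ episodes. Each gradient iterate is a linear combination of the operators $f(s'_j)\otimes\phi(x_i)$, so updates and projections need only Gram matrices. Each quadratic program has $n$ variables and needs inverse-polynomial accuracy. The total cost is polynomial. ∎

## D Proof of Theorem 4

Assume $\zeta<1/8$, since otherwise the bounds are trivial. Let $\mu_{t,h}$ be the law of $(s,\pi_t(s))$ for $s\sim P_{h-1}(\cdot\mid x_{t,h-1})$. For $h=1$, take $s=s_1$. We write $\mu(f)$ for the mean of $f$ under $\mu$.

### D.1 Compression

We use the covering bound of Alon et al. (1997). On any $m$ points, a $[0,2]$-valued class with $\mathrm{fat}_{\alpha/4}\le d$ has a sup-norm $\alpha$-cover of logarithmic size $O(d\log^2(2m/\alpha))$.

**Lemma 7.** *For finite nonempty $Z$, we have $\log|\mathcal C_h(Z)|\le k\ell\log(3|Z|/\alpha)$. If $|Z|\le2AT$, every $g\in\mathcal F_h$ is within $4\alpha$ on $Z$ of a member of $\mathcal C_h(Z)$.*

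*Proof.* The first claim follows by counting labeled sequences.

For the second, fix a distribution on $Z$ and an $\alpha$-cover on $Z$. Call a cover element *far* if it differs from $g$ by more than $3\alpha$ with probability above $1/3$. The cover has fewer than $(3/2)^k$ elements. By a union bound, some sequence of $k$ points exhibits such a difference for every far element.

Label this sequence with the rounded values of $g$. Its reconstruction is within $2\alpha$ of $g$ on the sequence, so the cover element of the reconstruction is not far. Thus the reconstruction is within $4\alpha$ of $g$ with probability at least $2/3$.

By the minimax theorem, there is a distribution over reconstructions under which each point of $Z$ is approximated within $4\alpha$ with probability at least $2/3$. Draw $\ell$ reconstructions from it. By Hoeffding's inequality, their median fails somewhere on $Z$ with probability at most $|Z|e^{-\ell/18}<1$. ∎

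### D.2 Concentration for Adaptive Data

**Lemma 8.** *With probability at least $1-2\delta/3$, the following hold for all $t\le T$ and $h\le H$.*

*(a) For $u\in\mathcal U_{t,h}$ and $g\in\mathcal F_{h+1}$, put $\varepsilon_i=R_{i,h}+V_g(s_{i,h+1})-\mathcal T_hV_g(x_{i,h})$. Then*

$$\Big|\sum_{i<t}u_i\varepsilon_i\Big|\le\sum_{i<t}\big(8\alpha|u_i|+\tfrac14u_i^2\big)+\beta .$$

*(b) For $e\in\mathcal F_h-\mathcal F_h$,*

$$\sum_{i<t}\mu_{i,h}\big([e]_{48\zeta}^2\big)\le6\sum_{i<t}[e(x_{i,h})]_{32\zeta}^2+2\beta .$$

*Proof.* Generate the interaction as follows. For each episode, draw an independent tree rooted at $s_1$. Every node has, for every action, two independent outcomes, each consisting of a reward and a child state. When the agent takes an action, a fair coin selects the outcome it observes. Call the other outcome the *ghost*, and mark it with a tilde.

This construction has two properties.

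- Given the forest, the coins are independent and fair.
- Given all observed data, the ghosts are independent, and each has the outcome law of the pair that was played.

Let $W_h$ be the set of all state-action pairs at step $h$ of the forest. Then $|W_h|\le T(2A)^H$, and Lemma 7 gives $\log|\mathcal C_h(W_h)|=O(dHL^4)$. This family is determined by the forest. It contains $\mathcal C_h(Z)$ for every $Z\subseteq W_h$.

For bounded adapted variables $X_i$ that are conditionally symmetric, the inequality $\cosh z\le e^{z^2/2}$ gives

$$\Pr\Big(\sum_{i<t}X_i>\frac\lambda2\sum_{i<t}X_i^2+\frac y\lambda\Big)\le e^{-y}\qquad(\lambda,y>0).\tag{10}$$

*Part (a).* Condition on the forest. For $u=[f-f']_{24\zeta}$ with $f,f'\in\mathcal C_h(W_h)$, and for $f''\in\mathcal C_{h+1}(W_{h+1})$, put

$$X_i=u_i\big(R_{i,h}+V_{f''}(s_{i,h+1})-\tilde R_{i,h}-V_{f''}(\tilde s_{i,h+1})\big).$$

For $h=H$, take $f''=0$. The coin at this step makes $X_i$ conditionally symmetric, and $|X_i|\le2|u_i|$. Use (10) with $\lambda=1/16$ and a union bound. For $c_0$ large, except with probability $\delta/6$,

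$$\sum_{i<t}X_i\le\tfrac18\sum_{i<t}u_i^2+\beta/2\quad\text{for all these choices and all }t,h.\tag{11}$$

Suppose the observed data violate (a). Select a violating $(t,h,u,g)$ as a function of those data. Since $\mathcal U_{t,h}$ is closed under negation, we may assume that the sum is positive.

Given the data, the ghost noises $\tilde\varepsilon_i$ are independent and centered, and each has range of length at most 2. By Hoeffding's lemma, with conditional probability at least $1/2$,

$$\sum_{i<t}u_i\tilde\varepsilon_i\le\tfrac18\sum_{i<t}u_i^2+4\log2 .$$

Lemma 7 provides $f''$ within $4\alpha$ of $g$ at all actions of the observed and ghost next states. Replacing $V_g$ by $V_{f''}$ changes $u_i(\varepsilon_i-\tilde\varepsilon_i)$ by at most $8\alpha|u_i|$. On the event above, (11) therefore fails. Hence (a) fails with probability at most $\delta/3$.

*Part (b).* The case $h=1$ is immediate. For $h>1$, put $\tilde x_{i,h}=(\tilde s_{i,h},\pi_i(\tilde s_{i,h}))$.

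Condition on the forest and let $F=[f-f']^2_{40\zeta}\in[0,4]$, with $f,f'\in\mathcal C_h(W_h)$. The variables $X_i=F(\tilde x_{i,h})-F(x_{i,h})$ are conditionally symmetric, because $\pi_i$ is chosen before episode $i$. They satisfy $X_i^2\le4(F(\tilde x_{i,h})+F(x_{i,h}))$. Use (10) with $\lambda=1/4$ and a union bound. Except with probability $\delta/6$,

$$\sum_{i<t}F(\tilde x_{i,h})\le3\sum_{i<t}F(x_{i,h})+\beta\quad\text{for all these choices and all }t,h.\tag{12}$$

Suppose the data violate (b), and select a violating $(t,h,e)$. Given the data, $\sum_{i<t}[e(\tilde x_{i,h})]^2_{48\zeta}$ is a sum of independent variables in $[0,4]$. Its mean $m$ is the left side of (b), so $m>2\beta\ge32$. By Chebyshev's inequality, the sum is at least $m/2$ with probability at least $1/2$.

By Lemma 7, choose $f-f'$ within $8\alpha$ of $e$ on the observed and ghost pairs. On these pairs,

$$[e]^2_{48\zeta}\le F\le[e]^2_{32\zeta}.$$

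So (12) fails with conditional probability at least $1/2$. Hence (b) fails with probability at most $\delta/3$. ∎

### D.3 Optimism and Past Errors

For each $t,h$, choose $g^\circ_{t,h}\in\mathcal F_h$ within $\xi$ of $\mathcal T_hV_{g_{h+1}^t}$. Put $e_{t,h}=g_h^t-g^\circ_{t,h}$.

**Lemma 9.** *On the event of Lemma 8, for all $t,h$,*

$$V_{g_1^t}(s_1)\ge v^*-H\xi-\alpha,\qquad\sum_{i<t}\mu_{i,h}\big([e_{t,h}]^2_{48\zeta}\big)\le26\beta .$$

*Proof.* Going backward in $h$, choose $g_h^*\in\mathcal F_h$ within $\xi$ of $\mathcal T_hV_{g_{h+1}^*}$. Induction gives $V_{g_1^*}(s_1)\ge v^*-H\xi$. By Lemma 8(a) and $8\alpha+\xi\le8\zeta$, this tuple always satisfies (2). This proves the first claim.

For the second, let $t>1$. Choose compressed functions $f,f'$ within $4\alpha$ of $g_h^t,g^\circ_{t,h}$ on $\{x_{i,h}:i<t\}$. Let $u=[f-f']_{24\zeta}\in\mathcal U_{t,h}$ and $y=\mathcal T_hV_{g^t_{h+1}}$. Since $u\cdot(f-f')=u^2+24\zeta|u|$,

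$$u_i\,(g_h^t-y)(x_{i,h})\ge u_i^2+16\zeta|u_i| .$$

On the other hand, (2) and Lemma 8(a) give

$$\sum_{i<t}u_i\,(g_h^t-y)(x_{i,h})\le\sum_{i<t}\big(16\zeta|u_i|+\tfrac12u_i^2\big)+2\beta .$$

Thus $\sum_{i<t}u_i^2\le4\beta$. Since $[e_{t,h}(x_{i,h})]^2_{32\zeta}\le u_i^2$, Lemma 8(b) finishes the proof. ∎

### D.4 Error Accumulation at One State

Put $\theta=48\zeta$. Let $(G,\kappa)$ be either $(A,2\theta)$ or $(D,2\sqrt D\,\theta)$.

**Lemma 10.** *Fix $s\in\mathcal S_h$ and omit it from the notation. For any actions $a_t$, functions $e_t\in\mathcal F_h-\mathcal F_h$, weights $\omega_t\in[0,1]$ and $\lambda>0$,*

$$\sum_t\omega_t|e_t(a_t)|\le\kappa\sum_t\omega_t+\lambda\sum_t\sum_{i<t}\omega_i[e_t(a_i)]_\theta^2+G\Big(8+\frac{32L}\lambda\Big).$$

*Proof.* First take all weights equal to one, and put $S_t=\sum_{i<t}[e_t(a_i)]^2_\theta$. Rounds with $|e_t(a_t)|\le\max\{\kappa,\lambda S_t\}$ are covered by the first two terms.

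Group the remaining rounds by the value $z=2^j\kappa<2$, $j\ge0$, for which $z<|e_t(a_t)|\le2z$. There are at most $2L$ groups. In group $z$ we have $S_t\le2z/\lambda$.

Process a group in time order. Place $t$ in the first bucket whose current members satisfy $\sum_i[e_t(a_i)]_\theta^2\le z^2/4$. Each skipped bucket contributes more than $z^2/4$ to $S_t$. So at most $1+8/(\lambda z)$ buckets are used.

Each bucket has at most $G$ members.

- If $G=A$, no action can repeat in a bucket. A repeat would contribute more than $(z-\theta)^2\ge z^2/4$.
- If $G=D$, suppose a bucket has $D+1$ members. Each of the first $D+1$ satisfies $(\sum_ie_t(a_i)^2)^{1/2}\le z/2+\sqrt D\,\theta\le z$, where the sum is over its predecessors in the bucket. This contradicts the definition of $D$.

The group therefore contributes at most $G(2z+16/\lambda)$. Summing over groups proves the claim for unit weights.

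For general weights, keep round $t$ independently with probability $\omega_t$. Apply the unweighted bound to the kept rounds, take expectations, and use $\omega_t\omega_i\le\omega_i$. ∎

### D.5 Completing the Proof

Work on the event of Lemma 8. Apply Theorem 1 with $\eta=8\zeta$, so that $C\le16dL$.

Fix $h$, and let $p_t$ be the state marginal of $\mu_{t,h}$. For each $s$ with $\nu_h(s)>0$, apply Lemma 10 with

$$a_t=\pi_t(s),\qquad e_t=e_{t,h},\qquad\omega_t=\min\{1,p_t(s)/\nu_h(s)\}.$$

Multiply by $\nu_h(s)$ and sum over $s$. We have $\nu_h\omega_t\le p_t$, and by (1) the omitted mass is at most $\eta$. Using $|e_{t,h}|\le2$ and Lemma 9,

$$\sum_t\mu_{t,h}(|e_{t,h}|)\le(2\eta+\kappa)T+26\lambda\beta T+CG\Big(8+\frac{32L}\lambda\Big).$$

Optimizing $\lambda$ bounds the right side by

$$O\big(\kappa T+dL^3\sqrt{GHT}+dGL\big).\tag{13}$$

Since $\pi_t$ is greedy, $V_{g_h^t}(s_h)\le g_h^t(x_h)$ along its trajectories. Telescoping gives

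$$V_{g_1^t}(s_1)-v^{\pi_t}\le\sum_h\mathbb E_{\pi_t}\big(g_h^t-\mathcal T_hV_{g^t_{h+1}}\big)(x_h)\le H\xi+\sum_h\mathbb E_{\pi_t}|e_{t,h}(x_h)| .$$

The last sum is the conditional mean of $\sum_h\mu_{t,h}(|e_{t,h}|)\in[0,2H]$ given the earlier episodes. By Azuma's inequality, replacing these means by the realized values costs $O(H\sqrt{TL})$ in total, except with probability $\delta/3$. Lemma 9 and (13) now give

$$\sum_t(v^*-v^{\pi_t})=O\big(\kappa HT+dL^3\sqrt{GH^3T}+dGHL\big).$$

The left side is also at most $T$, and $\min\{T,dGHL\}\le\sqrt{dGHLT}$. So the last term can be dropped. The two choices of $(G,\kappa)$ yield (3) and (4). ∎

## E Proofs of Corollaries 5 and 6

*Corollary 5.* Suppose statement 2 holds. Let $\mathcal F_h$ consist of the functions $r_h(s,a)+g_a(s)$ with each $g_a\in\mathcal G$. Splitting a shattered set by action shows that $\mathrm{fat}_\alpha(\mathcal F_h)\le A\,\mathrm{fat}_\alpha(\mathcal G)$. Theorem 4 with $\delta=\epsilon/2$ and accuracy $\epsilon/2$ gives statement 1.

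Conversely, suppose $\mathrm{fat}_\alpha(\mathcal G)=\infty$ and fix $T$. Take $n=2T$ shattered states with level vector $b$. The restrictions of $\mathcal G$ to these states contain the cube $b+[-\alpha,\alpha]^n$. Otherwise a linear functional $\lambda$ would be larger at some point of the cube than at all the shattering functions. This is impossible, because the function for the sign pattern of $\lambda$ has value at least $\lambda^\top b+\alpha\|\lambda\|_1$.

Choose $g_0,g_\sigma\in\mathcal G$ with restrictions $b$ and $b+\alpha\sigma$. Let $H=3$ and $A=2$.

- The first step moves uniformly to the $n$ states.
- At the second step, the two actions reach a good state with probabilities $g_0$ and $g_\sigma$. Otherwise they reach a bad state.
- At the third step, the good state pays $1/3$.

Every $P_hV(\cdot,a)$ is a constant or a convex combination of a constant with $g$ or $1-g$, for some $g\in\mathcal G$. So it belongs to $\mathcal G$.

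Draw $\sigma$ uniformly. At least half of the $n$ states are never visited at the second step, and their signs are independent of the data. The expected suboptimality is at least $\frac13\cdot\frac12\cdot\frac\alpha2=\alpha/12$, whatever $T$ is. Thus statement 1 fails. ∎

*Corollary 6.* For $V$ with values in $[0,1]$, the vector $w=\sum_s\psi_h(s)V(s)$ satisfies $|P_hV-\phi^\top w|\le\xi$. Here we first project $\psi_h$ on the span of the features, which makes the sum absolutely convergent. The clipped linear class of Remark 1 therefore represents the MDP with error $\xi$. It has $\mathrm{fat}_\alpha\le K$ at every scale, and Theorem 4 applies. ∎
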